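# A Short Proof of the Nested H-Score Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the theorem of Xu and Zheng that characterizes the maximizers of the nested H-score in learning with side information. First, by counting dimensions, we choose orthonormal test features orthogonal to the extracted ones. Then, one application of Bessel's inequality gives the optimal value, and its equality case gives all maximizers. The proof needs neither a splitting of the extracted features nor the Eckart–Young–Mirsky theorem. It also covers repeated singular values.**

## I. Introduction

The dependence between two random variables can be learned by maximizing the H-score [1], [2], whose optimal features represent the leading modes of the joint distribution. When a label $Y$ is inferred from data $X$ together with side information $S$, however, the useful modes are those of the *conditional* dependence. Xu and Zheng [3] introduced the nested H-score for this task. Their main result [3, Theorem 2] states that, at the optimum, one pair of features represents the dependence between $X$ and $S$, and a second pair represents the top $k$ conditional modes. Nesting has since been developed into a general design technique [4] and applied to operator decomposition [5] and distributed estimation [6].

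The proof in [3] has two layers. The first is a reduction, which splits each extracted feature of $(S,Y)$ into two projections and rewrites the objective as three squared errors. The second is the Eckart–Young–Mirsky theorem [7], [8] with its equality case, applied to one of these errors. The shortest version we know, due to Yuan, Tang, and Huang [6, Appendix C], condenses the reduction and keeps both layers.

In this paper, we replace both layers by one chain of inequalities. We apply the approximation error to test features that are orthogonal to the extracted features of $X$. The extracted features of $(S,Y)$ then drop out, so there is nothing to split. Beyond elementary properties of inner products and expectations, we use only the existence of the singular value decomposition, which is already needed to state the theorem.

The setting and the preliminary identities (1) and (4) come from [3], and we rederive them below. The dimension count is classical. With one test vector it is the usual proof of the spectral-norm approximation theorem (see, e.g., [9, Sec. 3.1.3]), and orthonormal vectors chosen along nested subspaces appear in the eigenvalue inequalities of Wielandt [10] and Hersch and Zwahlen [11]. Our contribution is to observe that this device solves the nested problem directly, including its equality case.

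## II. Notations

### A. Feature Spaces

As in [3], the alphabets are finite, and $P_X$ and $P_{S,Y}$ have positive masses. Let $Z$ stand for either $S$ or $(S,Y)$. We write $\mathcal F_{\mathcal X}$, $\mathcal F_{\mathcal Z}$, and $\mathcal F_{\mathcal X\times\mathcal Z}$ for the spaces of real functions on these alphabets, with the $L^2$ inner products of $P_X$, $P_Z$, and $P_XP_Z$, respectively. A function that does not depend on $y$ has the same norm for both choices of $Z$. For $f\colon\mathcal X\to\mathbb R^k$ and $g\colon\mathcal Z\to\mathbb R^k$, we write $(f\otimes g)(x,z)\triangleq f^{\mathrm T}(x)g(z)$.

### B. Likelihood Ratios and H-Score

The centered likelihood ratio and the H-score are
$$\tilde\ell_{P_{X,Z}}\triangleq\frac{P_{X,Z}}{P_XP_Z}-1,$$
$$\mathscr H(f,g)\triangleq\mathbb E\big[f^{\mathrm T}(X)g(Z)\big]-\mathbb E[f(X)]^{\mathrm T}\,\mathbb E[g(Z)]-\tfrac12\operatorname{tr}(\Lambda_f\Lambda_g),$$
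where $\Lambda_f\triangleq\mathbb E[f(X)f^{\mathrm T}(X)]$ and $\Lambda_g\triangleq\mathbb E[g(Z)g^{\mathrm T}(Z)]$. The first two terms together equal $\langle\tilde\ell_{P_{X,Z}},f\otimes g\rangle$, and the trace equals $\|f\otimes g\|^2$. Hence
$$2\mathscr H(f,g)=\big\|\tilde\ell_{P_{X,Z}}\big\|^2-\big\|\tilde\ell_{P_{X,Z}}-f\otimes g\big\|^2.\tag{1}$$

## III. Feature Transition and Conditional Modes

### A. Transition Operators

A joint function $\eta\in\mathcal F_{\mathcal X\times\mathcal Z}$ maps each $v\in\mathcal F_{\mathcal X}$ to the feature
$$\eta[v](z)\triangleq\mathbb E_{P_X}[\eta(X,z)v(X)],$$
so that $\langle\eta,v\otimes h\rangle=\langle\eta[v],h\rangle$ for all $h\in\mathcal F_{\mathcal Z}$. For orthonormal features $v_j\in\mathcal F_{\mathcal X}$, expanding the square on the right below gives Bessel's inequality with its remainder:
$$\|\eta\|^2-\sum_j\|\eta[v_j]\|^2=\Big\|\eta-\sum_j v_j\otimes\eta[v_j]\Big\|^2\ge0.\tag{2}$$

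### B. Conditional Dependence

The conditional dependence component is
$$\gamma\triangleq\tilde\ell_{P_{X,S,Y}}-\tilde\ell_{P_{X,S}}.\tag{3}$$
From the definitions, $\gamma[v]=\mathbb E[v(X)\mid S,Y]-\mathbb E[v(X)\mid S]$, which has conditional mean zero given $S$. Therefore,
$$\gamma[v]\perp\mathcal F_{\mathcal S}\quad\text{for all }v\in\mathcal F_{\mathcal X}.\tag{4}$$
Since product functions span $\mathcal F_{\mathcal X\times\mathcal S}$, it follows that $\gamma$ is the component of $\tilde\ell_{P_{X,S,Y}}$ orthogonal to $\mathcal F_{\mathcal X\times\mathcal S}$. This component is denoted by $\pi_{\mathsf C}(\tilde\ell_{P_{X,S,Y}})$ in [3].

### C. Modal Decomposition

A *modal decomposition* of a joint function is a singular value decomposition [7], and its number of terms is the *rank* of the function. For $\gamma$, we write it as
$$\gamma=\sum_{i=1}^K\sigma_i\,(f_i^*\otimes g_i^*),\qquad\sigma_1\ge\dots\ge\sigma_K>0,\tag{5}$$
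with orthonormal $f_i^*\in\mathcal F_{\mathcal X}$ and orthonormal $g_i^*\in\mathcal F_{\mathcal S\times\mathcal Y}$.

Group the indices into *blocks* according to the value of $\sigma_i$. Applying the same orthogonal matrix $Q$ to $(f_i^*)_{i\in I}$ and $(g_i^*)_{i\in I}$ in a block $I$ preserves orthonormality. It also preserves the sum over that block, because $Q^{\mathrm T}Q$ is the identity. Doing this in each block gives another modal decomposition, which we call a *rotation* of (5).

## IV. Maximizers of the Nested H-Score

### A. Main Result

Given $\lambda>0$ and features $\bar f\colon\mathcal X\to\mathbb R^{\bar k}$, $\bar g\colon\mathcal S\to\mathbb R^{\bar k}$, $f\colon\mathcal X\to\mathbb R^k$, $g\colon\mathcal S\times\mathcal Y\to\mathbb R^k$, the nested H-score is
$$\mathscr H_{\mathsf C}(\bar f,\bar g,f,g;\lambda)\triangleq\mathscr H(\bar f,\bar g)+\lambda\cdot\mathscr H\left(\begin{bmatrix}\bar f\\ f\end{bmatrix},\begin{bmatrix}\bar g\\ g\end{bmatrix}\right).$$
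The following result is [3, Theorem 2], with the treatment of ties made explicit. We prove it in the Appendix.

**Theorem 1.** *Let $\bar K$ be the rank of $\tilde\ell_{P_{X,S}}$, let $\bar k\ge\bar K$, $k\ge1$, and $\lambda>0$, and fix any modal decomposition (5). Then $\mathscr H_{\mathsf C}(\bar f,\bar g,f,g;\lambda)$ is maximized if and only if, after some rotation of (5),*
$$\bar f\otimes\bar g=\tilde\ell_{P_{X,S}},\tag{6a}$$
$$f\otimes g=\sum_{i=1}^{\min\{k,K\}}\sigma_i\,(f_i^*\otimes g_i^*).\tag{6b}$$
*If $k\ge K$ or $\sigma_k>\sigma_{k+1}$, no rotation is needed.*

**Remark 1.** When $\sigma_k=\sigma_{k+1}$, the top $k$ modes are not unique, as is also noted in [4], [5], and the statement in [3] must be read up to rotation. For example, let $S$ be constant and $P_{X,Y}(x,y)=(1-\epsilon)/9+\epsilon\,\delta_{xy}/3$ on three letters, with $0<\epsilon<1$. Then $\gamma=\epsilon(u_1\otimes u_1+u_2\otimes u_2)$ for every orthonormal pair of zero-mean features $u_1,u_2$. For $k=1$, every such $\epsilon\,(u_1\otimes u_1)$ is optimal.

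**Remark 2.** No weak dependence assumption is used. The proof also applies to general alphabets and square-integrable features, provided $P_{X,S,Y}$ has a square-integrable density with respect to $P_XP_{S,Y}$. In that case $K$ may be infinite, but every block is finite because $\sum_i\sigma_i^2<\infty$, and (2) holds for countable families.

### B. Comparison With Earlier Proofs

After the common step (1), the proofs in [3] and [6] proceed as follows.

1. Split $g=\bar h+h$, where $\bar h$ is the projection of $g$ onto $\mathcal F_{\mathcal S}$.
2. Use the induced orthogonal splitting of $f\otimes g$ to write the objective as three squared errors [3, Lemma 3].
3. Apply the Eckart–Young–Mirsky theorem, with its equality case, to $f\otimes h$.
4. Check that the three errors can be minimized together, and eliminate $\bar h$ and $h$ from the three resulting conditions.

These steps are brief in [6] because step 3 is a citation, and that step carries all the spectral content. Indeed, for constant $S$, Theorem 1 is itself the Eckart–Young–Mirsky theorem for $\tilde\ell_{P_{X,Y}}$.

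Our proof replaces all four steps by the chain (8) and its equality case. The side information costs only the middle inequality of that chain. Thus the nested theorem is proved from scratch with one more inequality than the same argument needs for the bivariate theorem that the earlier proofs cite.

## Appendix

### Proof of Theorem 1

Sums over $j>k$ run up to $K$ and are empty if $k\ge K$. Define the two approximation errors
$$d\triangleq\tilde\ell_{P_{X,S}}-\bar f\otimes\bar g,\qquad r\triangleq d+\gamma-f\otimes g.$$
By (1) and (3), maximizing $\mathscr H_{\mathsf C}$ is equivalent to minimizing
$$L\triangleq\|d\|^2+\lambda\|r\|^2.$$
Features satisfying (6) exist because $\bar k\ge\bar K$. For any rotation, they give $L=\lambda\sum_{j>k}\sigma_j^2$.

Now take arbitrary features. For $j=k+1,\dots,K$ in turn, choose a unit vector
$$v_j\in\operatorname{span}\{f_1^*,\dots,f_j^*\}\quad\text{orthogonal to}\quad f_1,\dots,f_k,\ v_{k+1},\dots,v_{j-1}.$$
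This is possible because we impose $j-1$ homogeneous linear conditions on a space of dimension $j$. By (5),
$$\|\gamma[v_j]\|^2-\sigma_j^2=\sum_{i\le j}(\sigma_i^2-\sigma_j^2)\,\langle v_j,f_i^*\rangle^2\ge0.\tag{7}$$
Since $v_j\perp f_1,\dots,f_k$, we have $r[v_j]=d[v_j]+\gamma[v_j]$. These two terms are orthogonal by (4), as $d[v_j]$ depends only on $s$. Together with (2) and (7), this gives
$$\|r\|^2\ \ge\ \sum_{j>k}\|r[v_j]\|^2\ \ge\ \sum_{j>k}\|\gamma[v_j]\|^2\ \ge\ \sum_{j>k}\sigma_j^2.\tag{8}$$
Hence $\min L=\lambda\sum_{j>k}\sigma_j^2$, and (6) is sufficient.

Conversely, at a minimizer we must have $d=0$, which is (6a), and equality throughout (8). By (7), each $v_j$ then lies in the span of those $f_i^*$ with $\sigma_i=\sigma_j$. Completing the $v_j$ to an orthonormal basis within each block, we may rotate (5) so that $f_j^*=v_j$ for all $j>k$. Equality in (2) now gives
$$\gamma-f\otimes g=r=\sum_{j>k}f_j^*\otimes\gamma[f_j^*]=\sum_{j>k}\sigma_j\,(f_j^*\otimes g_j^*),$$
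which is (6b).

Finally, if $k\ge K$ or $\sigma_k>\sigma_{k+1}$, the sum in (6b) consists of whole blocks and is unchanged by rotation. □
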